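\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dual Control of Markov Regime-Switching Recursive Utilities:\\ The Exact Cost of Probing under Small Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of a regime-switching jump diffusion with recursive utility when the regime is hidden. The controller sees the state and a control-dependent signal with noise level $\eps$. The control domain need not be convex, and the control enters the diffusion and jump coefficients. The best action in one regime may conceal a switch to another, so the controller must keep paying for probes. We assume uniform ellipticity, identifiable regimes, and a smooth fully observed problem whose optimal feedback is almost everywhere unique and regular and has a well-posed closed loop. We prove that the loss in value is $\eps\int C\,\dd\mu+o(\eps)$. Here $\mu$ is a weighted occupation measure of the fully observed optimum, and $C$ is the value of an ergodic control problem for a vector of Shiryaev--Roberts statistics. The constant is explicit when each probe concerns a single switch. In general it can exceed the natural Graves--Lai type bound by an arbitrarily large factor. One example gives the exact Bayes regret constant of a Gaussian bandit with slowly switching two-level arms.
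\end{abstract}

\section{Introduction}

In a regime-switching model, a finite Markov chain describes the environment of a controlled system. If performance is measured by a recursive utility \cite{DE}, the problem becomes one of controlling a forward-backward stochastic differential equation. Building on Peng \cite{Peng} and Hu \cite{Hu}, Zhang and Li \cite{ZL} considered this problem with a nonconvex control domain and with controlled diffusion and jump coefficients. Their controller sees the regime. They end by asking about the case where it cannot be seen.

With a hidden regime, a control both steers the system and determines what is learned about it. This is the dual control problem of Feldbaum \cite{Fel}. It can rarely be solved exactly, so one looks at small observation noise $\eps$. If the signal always separates the regimes, the error probability of the filter is of order $\eps^2\log(1/\eps)$, by Khasminskii and Zeitouni \cite{KZ}. Nearly optimal controls for switching diffusions with small observation noise were constructed by Q.~Zhang \cite{QZ}. The difficult case is the one in which the action that is optimal in regime $i$ produces the same signal in regimes $i$ and $j$. A controller who trusts the current estimate then does not notice a switch from $i$ to $j$. Keller and Rady \cite{KR} studied the effect of uninformative actions for a monopolist facing two demand curves.

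When the unknown parameter does not change, the exact asymptotic price of exploration is known. It was found by Lai and Robbins \cite{LR} for bandits and by Graves and Lai \cite{GL} for controlled Markov chains. See \cite{Gra} for a recent sharp constant under quadratic loss. For environments that switch, Garivier and Moulines \cite{GM} showed that the regret is of square-root order up to logarithmic factors. Min and Russo \cite{MR} bound the Bayes regret through an entropy rate, and Jin et al.\ \cite{Jin} balance periodic probing against stale information. To our knowledge, the exact constant for a switching environment has not been identified, even for bandits.

We identify it in the model of \cite{ZL} with a hidden regime. Let $\V^\eps$ be the value over piecewise constant controls based on the observations, and let $\V^0$ be the fully observed value. Theorem~\ref{main} states that
\begin{equation}\label{intro}
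\V^\eps=\V^0+\eps\int C\,\dd\mu+o(\eps).
\end{equation}
It requires bounded coefficients, uniform ellipticity, a generator satisfying a strict comparison condition, and identifiable regimes. It also requires a classical solution of the fully observed Hamilton--Jacobi--Bellman (HJB) system, an almost everywhere unique and regular optimal feedback, and a well-posed closed loop. These are Assumptions (A1)--(A5) below.

The measure $\mu$ comes from the fully observed problem. The function $C$ is the value of an ergodic problem in which probes are paid for and the risk of an unnoticed switch accumulates. If each probe concerns only one possible switch, then
\[
C=\sum_j2\Big(\text{rate of switch }j\times\text{loss rate while it is unnoticed}\times\text{price of a unit of information on it}\Big)^{1/2}.
\]
The sum runs over the switches that the optimal action conceals, and their rates are distorted by the recursive utility. If probes are shared between switches, the analogue of the Graves--Lai program is only a lower bound. With $n$ alternatives it can be too small by a factor of order $\sqrt{\log n}$.

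Several ingredients are classical. These are the statistic of Shiryaev \cite{Shi} and Roberts \cite{Rob}, the linearization of a backward equation, and the change of measure behind the lower bounds in \cite{LR,GM}. Detection of a single change with costly observations was treated by Dalang and Shiryaev \cite{DS}. The new points are the ergodic problem, a time change that turns every control into a strategy for that problem, and a control that attains its value. We do not use the maximum principle of \cite{ZL}. Quadratic expansions are in general not valid for controlled jump sizes, as shown by Ma, Meng and Tang \cite{MMT}.

Section~\ref{s2} sets up the model and represents the loss in value. Section~\ref{s3} studies the ergodic problem. Section~\ref{s4} proves \eqref{intro} and gives examples, and Section~\ref{s5} concludes. One technical lemma is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{s2}

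Let $\alpha$ be a Markov chain on $\{1,\dots,D\}$ with known initial state $i_0$ and rates $\lambda_{ij}\ge0$ for $i\ne j$. We put $\lambda_{ii}=0$. Let $\Phi_j$ count the switches into $j$, and set $\tilde\Phi_j(t)=\Phi_j(t)-\int_0^t\lambda_{\alpha(s)j}\dd s$. Let $W$ and $B$ be Brownian motions in $\R^L$ and $\R^m$. The processes $\alpha,W,B$ are independent, and $(\F_t)$ is their augmented filtration. The control domain $U$ is a compact metric space.

Subscripts denote the regime, and $p,q$ denote points $(t,x)$ of $[0,T]\times\R^L$. The state, the signal and the utility satisfy
\begin{align}
\dd X&=b_\alpha(t,X,u)\dd t+\sigma_\alpha(t,X,u)\dd W+\sum_j\gamma_{\alpha(t-)j}(t,X(t-),u)\dd\tilde\Phi_j,&X(0)&=x_0,\label{X}\\
\dd O&=h_\alpha(t,X,u)\dd t+\eps\,\dd B,&O(0)&=0,\label{O}\\
-\dd Y&=f_\alpha(t,X,Y,Z,\kappa,u)\dd t-Z\cdot\dd W-Z'\cdot\dd B-\sum_j\kappa_j\dd\tilde\Phi_j,&Y(T)&=g_{\alpha(T)}(X(T)).\label{Y}
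\end{align}
A control is \emph{admissible} if, for some finite deterministic partition $(t_k)$ of $[0,T]$, it is constant on each $(t_k,t_{k+1}]$ and its value there is a Borel function of the path of $(X,O)$ on $[0,t_k]$. We set
\[
J^\eps(u)=Y(0),\qquad \V^\eps=\inf\{J^\eps(u):u\text{ admissible}\}.
\]

Write $a_i=\sigma_i\sigma_i^\top$ and $\tilde b_i=b_i-\sum_j\lambda_{ij}\gamma_{ij}$. Outside Section~\ref{s3}, $K$ denotes a constant that depends only on the model. Terms $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$ with all other parameters fixed. In conditional estimates they are uniform in the past.

\begin{description}
\item[(A1)] The maps $b,\sigma,\gamma,h$ are bounded and uniformly continuous, $b,\sigma,\gamma$ are Lipschitz in $x$, and $a_i\ge K^{-1}\mathrm{Id}$. The maps $f,g$ are continuous, and $g$ and $f_i(p,0,0,0,v)$ are bounded. The derivatives of $f$ in $(y,z,\kappa)$ exist and are bounded and uniformly continuous. Moreover,
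\[
K^{-1}\lambda_{ij}\le\lambda_{ij}+\partial_{\kappa_j}f_i\le K\lambda_{ij}.
\]
\item[(A2)] There are functions $V_i$ with $V_i,\partial_tV_i,\nabla V_i,\nabla^2V_i$ bounded and continuous which solve the HJB system $\min_{v\in U}\Delta_i(p,v)=0$, $V_i(T,\cdot)=g_i$. Here
\begin{align*}
\Delta_i(p,v)&=\partial_tV_i+\tfrac12\mathrm{tr}(a_i\nabla^2V_i)+\tilde b_i\cdot\nabla V_i+\sum_j\lambda_{ij}\big(V_j(t,x+\gamma_{ij})-V_i\big)+f_i(\Theta_i(p,v)),\\
\Theta_i(p,v)&=\Big(p,\,V_i,\,\sigma_i^\top\nabla V_i,\,\big(V_j(t,x+\gamma_{ij})-V_i\big)_j,\,v\Big).
\end{align*}
\item[(A3)] For $i\ne j$, we have $\inf_p\max_{v\in U}\big(|h_i-h_j|+|a_i-a_j|\big)(p,v)>0$.
\end{description}

Under (A1), equation \eqref{X} has a unique strong solution, constructed one interval of the partition at a time. Equation \eqref{Y} is a Lipschitz backward equation and has a unique square integrable solution \cite{CE}.

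Put $\V^0=V_{i_0}(0,x_0)$, and let $\bar u_i(p)$ be a Borel choice of a zero of $\Delta_i(p,\cdot)$. Denote by $\bar f_y,\bar f_z,\bar f_{\kappa_j}$ the derivatives of $f_i$ at $\Theta_i(p,\bar u_i(p))$. Define
\[
\hat\lambda_{ij}(p)=\lambda_{ij}+\bar f_{\kappa_j},\qquad w_{ij}(p)=\hat\lambda_{ij}(p)\,\Delta_j(p,\bar u_i(p)).
\]
The harmful switches that the optimal action conceals form the set
\[
I_i(p)=\big\{j:\ w_{ij}(p)>0,\ \ (h_j-h_i)(p,\bar u_i(p))=0,\ \ \gamma_{ij}(p,\bar u_i(p))=0,\ \ a_j(p,\cdot)\equiv a_i(p,\cdot)\big\}.
\]
If $I_i(p)\neq\emptyset$, let $G_i(p)\subset(\R^m)^{I_i(p)}$ be the closure of the set of normalized probes
\begin{equation}\label{G}
G_i^0(p)=\bigg\{\Big(\frac{(h_j-h_i)(p,v)}{\sqrt{\Delta_i(p,v)}}\Big)_{j\in I_i(p)}:\ \Delta_i(p,v)>0\bigg\}.
\end{equation}

\begin{description}
\item[(A4)] There is an open set $\mathcal O\subset(0,T)\times\R^L$ of full Lebesgue measure on which the following holds for each $i$. The zero $\bar u_i(p)$ is unique, and $I_i$ is locally constant. Where $I_i\ne\emptyset$, the set $G_i(p)$ is compact and continuous in $p$ for the Hausdorff distance. For $j\in I_i(p)$, the map $\gamma_{ij}$ vanishes near $(p,\bar u_i(p))$.
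\item[(A5)] The martingale problem started at $(0,x_0,i_0)$ for the operator
\[
(\mathcal A\psi)_i=\tfrac12\mathrm{tr}(a_i\nabla^2\psi_i)+(\tilde b_i+\sigma_i\bar f_z)\cdot\nabla\psi_i+\sum_j\hat\lambda_{ij}\big(\psi_j(x+\gamma_{ij})-\psi_i\big),
\]
with coefficients evaluated at $(p,\bar u_i(p))$, has exactly one solution $\hat P$.
\end{description}

By uniqueness, $\bar u_i$ is continuous on $\mathcal O$. Hence so are $\hat\lambda_{ij}$ and $w_{ij}$. We define a finite measure $\mu$ by
\begin{equation}\label{mu}
\int F\,\dd\mu=\hat\E\int_0^T\exp\Big(\int_0^t\bar f_y\,\dd s\Big)F_{\alpha(t)}(t,X(t))\,\dd t.
\end{equation}
By Girsanov's theorem, this is the occupation measure of the fully observed optimum, weighted by the adjoint process called $\chi$ in \cite{ZL}.

\begin{remark}
Let $U$ be finite. Then (A4) holds if the ties in (A2) form a null set and the sets $\{h_j(\cdot,v)=h_i(\cdot,v)\}$, $\{a_j(\cdot,v)=a_i(\cdot,v)\}$ and $\{\gamma_{ij}(\cdot,v)=0\}$ have null boundaries. For any $U$, (A5) holds if $a_i(p,\bar u_i(p))$ is continuous in $p$, for instance if $\sigma$ is not controlled. This follows from \cite{SV}, since the switching rates are bounded.
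\end{remark}

Along a controlled trajectory we write $\Delta(t)=\Delta_{\alpha(t)}(t,X(t),u(t))\ge0$.

\begin{lemma}\label{rep}
Let \emph{(A1)--(A2)} hold. For each predictable control $u$ there is a positive process $\Gamma$ such that
\begin{equation}\label{loss}
J^\eps(u)-\V^0=\E\int_0^T\Gamma(t)\Delta(t)\,\dd t.
\end{equation}
All moments of $\sup\Gamma$ and $\sup\Gamma^{-1}$ are bounded uniformly in $u$ and $\eps$. For each stopping time $\tau$,
\begin{equation}\label{Gam}
\E\Big[\sup_{\tau\le t\le(\tau+\delta)\wedge T}|\Gamma(t)/\Gamma(\tau)-1|^l\,\Big|\,\F_\tau\Big]\le K\delta,\qquad l=2,6.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\tilde Y,\tilde Z,\tilde\kappa)$ be $(Y,Z,\kappa)$ minus the corresponding entries of $\Theta_\alpha(t,X,u)$, with left limits taken in the integrands. By It\^o's formula, $\tilde Y(T)=0$ and
\begin{equation}\label{lin}
-\dd\tilde Y=\Big(\Delta+\check f_y\tilde Y+\check f_z\cdot\tilde Z+\sum_j\check f_{\kappa_j}\tilde\kappa_j\Big)\dd t-\tilde Z\cdot\dd W-Z'\cdot\dd B-\sum_j\tilde\kappa_j\dd\tilde\Phi_j.
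\end{equation}
The predictable coefficients $\check f$ are the averages of the derivatives of $f$ over the segment joining the two arguments. With $0/0=0$, let
\[
\dd\Gamma=\Gamma(t-)\Big(\check f_y\dd t+\check f_z\cdot\dd W+\sum_j\frac{\check f_{\kappa_j}}{\lambda_{\alpha(t-)j}}\dd\tilde\Phi_j\Big),\qquad\Gamma(0)=1.
\]
The coefficients are bounded, and each jump multiplies $\Gamma$ by a number in $[K^{-1},K]$. The stated bounds are therefore the usual ones for a linear equation. The product rule for $\Gamma\tilde Y$ gives \eqref{loss}.
\end{proof}

A controller who sees $\alpha$ can make \eqref{loss} arbitrarily small by sampling $\bar u_\alpha(t,X)$ on a fine grid. Thus $\V^0$ is the fully observed value. The next lemma describes $\Gamma$ for nearly optimal controls. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{conv}
Let \emph{(A1)--(A5)} hold. Then $\mu$ is absolutely continuous in $p$. Suppose that $J^\eps(u^\eps)\to\V^0$ along a sequence $\eps\to0$. For each $\eps$, let $0=T_0\le T_1\le\cdots$ be finitely many stopping times ending at $T$, with $T_{n+1}-T_n=O(\eps)$. Put $p_n=(T_n,X(T_n))$.
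\begin{enumerate}
\item[(a)] If $F$ is bounded, Borel and almost everywhere continuous, then
\[
\E\sum_n\Gamma(T_n)F_{\alpha(T_n)}(p_n)(T_{n+1}-T_n)\to\int F\,\dd\mu .
\]
\item[(b)] Let $\tau_n$ be the first switch after $T_n$. If it goes from $i$ to $j$, put $\pi_n=\hat\lambda_{ij}(\tau_n,X(\tau_n-))/\lambda_{ij}$. Then
\[
\E\sum_n\one_{\{\tau_n\le T_{n+1}\}}\sup_{\tau_n\le t\le T_{n+1}}|\Gamma(t)-\pi_n\Gamma(T_n)|\to0.
\]
\end{enumerate}
\end{lemma}

We shall also use \emph{frozen laws}. Fix an admissible control and the observed path up to a stopping time $\tau$. Let $P^k$ be the law of its continuation by
\[
\dd X=\tilde b_k\,\dd t+\sigma_k\,\dd W,\qquad\dd O=h_k\,\dd t+\eps\,\dd B,
\]
where the control remains the same function of the observed path. The increments of $(W,B)$ after $\tau$ are independent of $\F_\tau$ and of $\alpha$. Hence, given $\F_\tau$ and the whole path of $\alpha$, the observations have law $P^{\alpha(\tau)}$ until the next switch.

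\section{The probing problem}\label{s3}

Let $I$ be a finite nonempty set, let $w\in(0,\infty)^I$, and let $G\subset(\R^m)^I$ be compact. We assume that
\[
r_j=2\big/\max_{\xi\in G}|\xi_j|^2<\infty,\qquad j\in I,
\]
and we fix a maximizer $\xi^{(j)}$ for each $j$.

A \emph{plan} consists of a filtered probability space, an $m$-dimensional Brownian motion $\beta$, and a progressively measurable process $(\xi,\nu)$ with values in $G\times[0,1]$. The value $\nu=1$ means waiting, and $\nu=0$ means probing with $\xi$. Set $A(s)=\int_0^s\nu$ and $S(s)=s-A(s)$, and let
\begin{equation}\label{phi}
\dd\varphi_j=\nu\,\dd s+\sqrt{1-\nu}\,\varphi_j\,\xi_j\cdot\dd\beta,\qquad\varphi_j(0)=0.
\end{equation}
Thus $\varphi_j(s)=\int_0^s\Lambda_j(s)\Lambda_j(r)^{-1}\dd A(r)$, where $\Lambda_j$ is the stochastic exponential of $\int\sqrt{1-\nu}\,\xi_j\cdot\dd\beta$. This is a Shiryaev--Roberts statistic. The accumulated cost and the end of the horizon are
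\[
R(s)=S(s)+\int_0^sw\cdot\varphi\,\dd A,\qquad\vartheta_H=\inf\{s:A(s)=H\}.
\]
Taking infima over all plans, we define
\begin{equation}\label{C}
c(H)=\inf\E R(\vartheta_H),\qquad c(H,M)=\inf\E[R(\vartheta_H)\wedge M],\qquad C(w,G)=\sup_{H>0}\frac{c(H)}H.
\end{equation}
A plan of finite cost has $\E\vartheta_H<\infty$. Since $\varphi_j-A$ is a local martingale, $\E\varphi_j(\rho)\le H$ for each finite stopping time $\rho\le\vartheta_H$.

\begin{lemma}\label{cell}
We have $c(H)/H\to C$ as $H\to\infty$. The number $c(H,M)$ is continuous in $(w,G)$ and increases to $c(H)$ as $M\to\infty$. In particular, $C$ is lower semicontinuous in $(w,G)$.
\end{lemma}

\begin{proof}
After $\vartheta_H$, the process $\varphi$ dominates the solution of \eqref{phi} restarted from $0$. Hence $c(H+H')\ge c(H)+c(H')$, and Fekete's lemma gives the first claim.

We have $R(s)\ge s-H$ for $s\le\vartheta_H$. So $R(\vartheta_H)\wedge M$ depends only on the plan up to time $H+M$. Keep $\nu$, and replace $\xi$ by a Borel nearest point in another compact set $G'$. This leaves $A$ and $\vartheta_H$ unchanged. On $[0,H+M]$ it changes $\varphi$ in $L^2$ by at most a locally bounded multiple of the Hausdorff distance between $G$ and $G'$. Continuity follows.

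Fix $H$, and let $K$ depend on $(w,G,H)$. The plan $\nu\equiv1$ shows that $c(H)\le K$. For $M\geq1$, take a plan with $\E[R(\vartheta_H)\wedge M]\le c(H,M)+1/M$. Let $\rho=\vartheta_H\wedge\inf\{s:R(s)=M\}$, so that $P(\rho<\vartheta_H)\le K/M$.

On $\{\rho<\vartheta_H\}$ we modify the plan after $\rho$. Probe with each $\xi^{(j)}$ for one unit of time, and repeat this cycle until all $\varphi_j\le1$. Then wait until $A=H$. One cycle multiplies the conditional mean of each $\sqrt{\varphi_j}$ by at most $\max_j e^{-1/(4r_j)}<1$. By Markov's inequality, the conditional mean number of cycles is at most $K\sum_j\sqrt{\varphi_j(\rho)}$. The Cauchy--Schwarz inequality now gives
\[
c(H)\le c(H,M)+\frac1M+K\,\E\Big[\one_{\{\rho<\vartheta_H\}}\Big(1+\sum_j\sqrt{\varphi_j(\rho)}\Big)\Big]\le c(H,M)+\frac K{\sqrt M}.\qedhere
\]
\end{proof}

To use a plan in the original problem we need a discrete version of it. Let $G^0$ be dense in $G$ and let $\eta\in(0,1)$. An \emph{$\eta$-schedule} performs a bounded random number $N$ of steps. Before step $k$, a Borel function of the earlier outcomes $\zeta_1,\dots,\zeta_{k-1}$ either stops or selects a triple $(\xi^k,s_k,\ell_k)$. The triple belongs to a fixed finite subset of $G^0\times(0,\infty)\times(0,\eta]$. The step spends $s_k$ on the probe $\xi^k$, observes $\zeta_k\in\R^m$, and then waits for time $\ell_k$.

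Given the past, $\zeta_k$ has law $\mathcal N(0,\mathrm{Id})$ under $P_0$, and law $\mathcal N(\sqrt{s_k}\,\xi^k_j,\mathrm{Id})$ under $P_j$. Put
\[
F_{jk}=\E_j\Big[\sum_{k<l\le N}\ell_l\,\Big|\,\zeta_1,\dots,\zeta_k\Big].
\]

\begin{lemma}\label{sched}
Suppose that $C<\infty$ and $\eta H\ge\sqrt H+1$. Then there is an $\eta$-schedule with $N\geq1$, $\sum_{k\le N}\ell_k\le H+1$ and
\begin{equation}\label{sch}
\E_0\sum_{k\le N}\Big(s_k+\ell_k\sum_jw_jF_{jk}\Big)+\sqrt H\le(C+\eta)\,\E_0\sum_{k\le N}\ell_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_{jk}$ be the density of $P_j$ with respect to $P_0$ after $k$ steps, and let $\varphi_{jl}=\sum_{k<l}\ell_k\Lambda_{jl}/\Lambda_{jk}$. A change of measure gives
\begin{equation}\label{SR}
\E_0\sum_{k\le N}\ell_kF_{jk}=\E_0\sum_{l\le N}\ell_l\varphi_{jl}.
\end{equation}
Take a plan with $\E R(\vartheta_H)\le CH+\frac12$. For a large constant $n_0$, the time $\rho=\vartheta_H\wedge n_0$ satisfies
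\begin{equation}\label{strict}
\E R(\rho)+\sqrt H<(C+\eta)\,\E A(\rho).
\end{equation}

Approximate $(\xi,\nu)$ in $L^2([0,n_0+1]\times\Omega)$ by adapted step processes. We take them with finitely many values $(\xi^k,\nu_k)\in G^0\times(0,1)$, on grids of mesh $\delta\to0$. Put $s_k=(1-\nu_k)\delta$ and $\ell_k=\nu_k\delta$, and let $\zeta_k$ be the normalized increments of $\beta$. Stop at the first grid point after $\rho$, or earlier if $\sum\ell_k$ exceeds $H+\frac12$.

The processes $A$, $\Lambda_j$ and $\Lambda_j^{-1}$ converge uniformly in time in every $L^l$. So early stopping has vanishing probability, and the sums $\sum\ell_k$ and $\sum(s_k+\ell_k\sum_jw_j\varphi_{jk})$ converge in $L^1$ to $A(\rho)$ and $R(\rho)$. Hence \eqref{strict} holds for these sums once the approximation is fine enough.

The decisions may still use more information than the $\zeta_k$. However, minimizing the mean of $\sum_{k\le N}\big(s_k+\ell_k\sum_jw_j\varphi_{jk}-(C+\eta)\ell_k\big)$ subject to $\sum\ell_k\le H+1$ is a Markov decision problem. Its horizon and action set are finite. Backward induction gives an optimal Borel rule that depends only on the $\zeta_k$. By \eqref{SR}, this rule satisfies \eqref{sch}. Its first decision is deterministic, so \eqref{sch} forces $N\ge1$.
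\end{proof}

\begin{theorem}\label{bounds}
For $w$ and $G$ as above,
\begin{equation}\label{two}
2\max\Big\{\sum_j\sqrt{w_j\theta_j}:\ \theta\ge0,\ \ \sum_j\theta_j|\xi_j|^2\le2\text{ for all }\xi\in G\Big\}\le C(w,G)\le2\sum_j\sqrt{w_jr_j}.
\end{equation}
In particular $0<C<\infty$. Both bounds equal $C$ if $\sum_jr_j|\xi_j|^2\le2$ on $G$. This is the case if every $\xi\in G$ has at most one nonzero component.
\end{theorem}

\begin{proof}
Take $H\ge1$, a plan of finite cost, and a feasible $\theta$. Let $\tilde\varphi_j=\varphi_j+\Lambda_j/H$, which solves \eqref{phi} from the initial value $1/H$. It\^o's formula and Jensen's inequality give
\[
\E\int_0^{\vartheta_H}\frac{\dd A}{\tilde\varphi_j}-\frac12\E\int_0^{\vartheta_H}|\xi_j|^2\dd S=\E\log\tilde\varphi_j(\vartheta_H)+\log H\le2\log(H+1).
\]
Also $\E\int_0^{\vartheta_H}\Lambda_j\,\dd A=\int_0^H\E\Lambda_j(\vartheta_t)\,\dd t\le H$. Multiplying the display by $\theta_j$ and summing over $j$, we obtain
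\[
\E R(\vartheta_H)\ge\sum_j\E\int_0^{\vartheta_H}\Big(w_j\tilde\varphi_j+\frac{\theta_j}{\tilde\varphi_j}\Big)\dd A-\sum_j\big(w_j+2\theta_j\log(H+1)\big).
\]
The integrand is at least $2\sqrt{w_j\theta_j}$. Letting $H\to\infty$ proves the lower bound.

For the upper bound, put $m_j=\sqrt{w_j/r_j}$ and repeat the following cycle. Wait for time $\delta$. Then, for each $j$ in turn, probe with $\xi^{(j)}$ until $\log\varphi_j$ has fallen by $m_j\delta$. This probe has mean duration $r_jm_j\delta$. The probes for the other indices multiply $\varphi_j$ by factors of conditional mean at most one. Hence $\E\varphi_j\le\delta/(1-e^{-m_j\delta})$ during every wait, and
\[
C\le\sum_j\Big(r_jm_j+\frac{w_j\delta}{1-e^{-m_j\delta}}\Big).
\]
Let $\delta\to0$. For the equality case, take $\theta=r$.
\end{proof}

The constraint on $\theta$ says that no probe yields information worth more than its cost. This is the dual constraint of the Graves--Lai program \cite{GL}. The next example shows that such a program does not determine $C$.

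\begin{example}\label{logn}
Let $I=\{1,\dots,n\}$ with $n\ge2$, and let $w_j=1/n$. Let $G$ consist of one probe whose components $\xi_1,\dots,\xi_n$ are orthonormal. The lower bound in \eqref{two} is $2\sqrt2$ for every $n$. Nevertheless,
\[
C\ge\big(\tfrac12-2n^{-1/4}\big)\sqrt{\log n}.
\]
To see this, put $H=\sqrt{\log n}$ and $M=H^2/2$. Stop any plan at $\rho=\vartheta_H\wedge\inf\{s:S(s)=M\}$. The martingales $\varphi_j-A$ are orthogonal. Up to $\rho$ we have $0\le\varphi_j\le H+\varphi_j-A$, so $(H+\varphi_j-A)^2e^{-S}$ is a supermartingale. Hence $\E(\varphi_j-A)^2(\rho)\le H^2e^M$, and Doob's inequality gives
\[
\E\sup_{s\le\rho}|w\cdot\varphi-A|\le2He^{M/2}n^{-1/2}=2Hn^{-1/4}.
\]
Either $S(\rho)=M$ or $\int_0^\rho A\,\dd A=M$. In both cases $R(\rho)\ge M-H\sup_{s\le\rho}|w\cdot\varphi-A|$. Now use $C\ge c(H)/H$.
\end{example}

\section{Optimal control for recursive utilities with a hidden regime}\label{s4}

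Throughout this section (A1)--(A5) hold. For $p\in\mathcal O$ put
\[
C_i(p)=C\big((w_{ij}(p))_{j\in I_i(p)},\,G_i(p)\big),
\]
and define $c_i(p;H,M)$ in the same way. Both are $0$ if $I_i(p)=\emptyset$. By (A3) and the boundedness of $\Delta_i$, we have $r_j\le K$. Hence $C_i$ is bounded, by Theorem~\ref{bounds}. By (A4) and Lemma~\ref{cell}, $c_i(\cdot;H,M)$ is continuous and $C_i$ is lower semicontinuous on $\mathcal O$.

A \emph{cell} with centre $(p,i)$ is a set $\B\times\{i\}$, where $\B$ is an open ball centred at $p$ whose double $2\B$ has closure in $\mathcal O$. Suppose that a maximal radius is prescribed for each centre. Since $\mu$ is absolutely continuous, Vitali's covering theorem gives finitely many disjoint cells that respect these radii and cover all but an arbitrarily small part of $\mu$. Within a cell we write $\bar v=\bar u_i(p)$, $I=I_i(p)$ and $w_j=w_{ij}(p)$.

\begin{lemma}\label{lower}
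We have $\liminf_{\eps\to0}\eps^{-1}(\V^\eps-\V^0)\ge\int C\,\dd\mu$.
\end{lemma}

\begin{proof}
It suffices to consider admissible controls with $J^\eps(u^\eps)-\V^0=O(\eps)$ along a sequence. Then Lemma~\ref{conv} applies. Fix $H,M>0$ and $\eta\in(0,1)$, and put $T_n=n\eps(H+1)\wedge T$.

\smallskip\emph{Step 1: the cells.} For a centre with $I\ne\emptyset$, choose an open neighbourhood $U_0$ of $\bar v$, and then a radius, with the following properties.
\begin{itemize}
\item For $q\in2\B$, $v\in U_0$ and $j\in I$,
\[
I_i(q)=I,\quad\gamma_{ij}(q,v)=0,\quad\Delta_j(q,v)\ge(1-\eta)\Delta_j(p,\bar v),\quad\hat\lambda_{ij}(q)\ge(1-\eta)\hat\lambda_{ij}(p).
\]
\item On $2\B\times(U\setminus U_0)$ we have $\Delta_i\ge\delta_0$ for some $\delta_0>0$.
\item Replacing $G_i(p)$ by the closure $G'$ of $\bigcup_{q\in2\B}G_i(q)$ lowers $c_i(p;H,M)$ by at most $\eta$.
\end{itemize}
For all centres, we also require that $c_i(\cdot;H,M)$ vary by at most $\eta$ on $\B$. Take disjoint cells that leave out $\mu$-measure at most $\eta$.

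Consider a window $[T_n,T_{n+1}]$ such that $(p_n,\alpha(T_n))$ lies in a cell with $I\ne\emptyset$, and condition on $\F_{T_n}$. Let $\ee$ be the minimum of $T_{n+1}$ and the exit time of $(t,X(t))$ from $2\B$. Put
\[
A^\eps(t)=\eps^{-1}\int_{T_n}^t\one_{U_0}(u)\,\dd r,\qquad S^\eps(t)=\eps^{-2}\int_{T_n}^t\Delta_i(r,X,u)\,\dd r.
\]

\emph{Step 2: the control defines a plan.} We work under the frozen law $P^i$. For $j\in I$ we have $a_j=a_i$ on $2\B\times U$, so $\sigma_j^{-1}\sigma_i$ is orthogonal there. By Girsanov's theorem and uniqueness for the frozen equation, $P^j$ has density $\Lambda_j=\Lambda_j^O\Lambda_j^X$ with respect to $P^i$ up to time $\ee$. The two factors are the stochastic exponentials of
\[
\eps^{-1}\int(h_j-h_i)\cdot\dd B\qquad\text{and}\qquad\int\sigma_i^{-1}(\tilde b_j-\tilde b_i)\cdot\dd W.
\]
Define
\[
\psi_j(t)=\int_{T_n}^t\frac{\Lambda_j(t)}{\Lambda_j(r)}\dd A^\eps(r),\qquad\varphi_j(t)=\int_{T_n}^t\frac{\Lambda^O_j(t)}{\Lambda^O_j(r)}\dd A^\eps(r).
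\]

Before $\ee$ we can write $h_j-h_i=\sqrt{\Delta_i}\,\xi_j$ with $\xi\in G'$. This includes the case $\Delta_i=0$, where both sides vanish because $I_i(q)=I$. Therefore
\[
\dd\varphi_j=\dd A^\eps+\varphi_j\sqrt{\dot S^\eps}\,\xi_j\cdot\dd B.
\]
The clock $s=A^\eps+S^\eps$ is strictly increasing. In this clock, $\beta=\int(\dot A^\eps+\dot S^\eps)^{1/2}\dd B$ is a Brownian motion. Moreover, $\varphi$ solves \eqref{phi} with $\nu=\dot A^\eps/(\dot A^\eps+\dot S^\eps)$. After $\ee$, continue with $\nu=1$ and an independent Brownian motion. We have obtained a plan for $(w,G')$.

With probability $1-o(1)$ we have $\ee=T_{n+1}$. In that case either $A^\eps(\ee)\ge H$, or the control spends time at least $\eps$ outside $U_0$. The second alternative gives $S^\eps(\ee)\ge\delta_0/\eps\ge M$. Under both alternatives,
\[
R(\vartheta_H)\wedge M\le\Big(S^\eps(\ee)+\int_{T_n}^{\ee}w\cdot\varphi\,\dd A^\eps\Big)\wedge M.
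\]
Also $\sup|\Lambda_j^X-1|\to0$ in probability, since its integrand is bounded and the window has length $O(\eps)$. So we may replace $\varphi$ by $\psi$ in the truncated cost. It follows that
\begin{equation}\label{low1}
\E^i\Big[S^\eps(\ee)\wedge M+\int_{T_n}^{\ee}w\cdot\psi\,\dd A^\eps\Big]\ge c_i(p;H,M)-\eta-o(1).
\end{equation}

\emph{Step 3: the delay after a switch.} We return to $P$. Let $j\in I$, and consider the event that $\tau_n$ is the only switch in the window, $\alpha(\tau_n)=j$, $\tau_n<\ee$ and $u(\tau_n)\in U_0$. Put $D_j=\int_{\tau_n}^{\ee}\one_{U_0}(u)\dd t$ on this event, and $D_j=0$ off it.

The chain has exactly one switch in the window, going to $j$ at a time in $\dd r$, with probability $\lambda_{ij}(1+O(\eps))\dd r$. Condition on such a path of the chain. If $r<\ee$ and $u(r)\in U_0$, then $X$ does not jump at $r$. The observations then have density $\Lambda_j(t\wedge\ee)/\Lambda_j(r)$ with respect to $P^i$ up to time $t\wedge\ee$. Integrating over $r<t$ gives
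\begin{equation}\label{low2}
\E[D_j\mid\F_{T_n}]\ge\eps^2\lambda_{ij}(1-o(1))\,\E^i\int_{T_n}^{\ee}\psi_j\,\dd A^\eps.
\end{equation}

\emph{Step 4: summation.} The integral of $\Gamma\Delta$ over the window is at least
\[
\eps^2\big(S^\eps(\ee)\wedge M\big)\one_{\{\tau_n>T_{n+1}\}}\inf_{[T_n,T_{n+1}]}\Gamma\ +\ (1-\eta)\sum_{j\in I}\Delta_j(p,\bar v)\,D_j\inf_{[\tau_n,T_{n+1}]}\Gamma.
\]
By \eqref{Gam}, the first term has conditional mean $\eps^2\Gamma(T_n)\big(\E^i[S^\eps(\ee)\wedge M]+o(1)\big)$. Since $D_j=O(\eps)$, Lemma~\ref{conv}(b) lets us replace the second infimum by $\pi_n\Gamma(T_n)$. The mean error, summed over all windows, is $o(\eps)$. On $\{D_j>0\}$ we have $\pi_n\ge(1-\eta)\hat\lambda_{ij}(p)/\lambda_{ij}$.

Now \eqref{loss}, \eqref{low1}, \eqref{low2} and Lemma~\ref{conv}(a) give
\[
\liminf_{\eps\to0}\frac{J^\eps(u^\eps)-\V^0}\eps\ge\frac{(1-\eta)^2}{H+1}\sum_{\text{cells}}\mu(\B\times\{i\})\big(c_i(p;H,M)-\eta\big).
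\]
As $\eta\to0$, the right side tends to $(H+1)^{-1}\int c(\cdot;H,M)\,\dd\mu$. Let $M\to\infty$ and then $H\to\infty$, using Lemma~\ref{cell} and Fatou's lemma.
\end{proof}

\begin{lemma}\label{upper}
We have $\limsup_{\eps\to0}\eps^{-1}(\V^\eps-\V^0)\le\int C\,\dd\mu$.
\end{lemma}

\begin{proof}
The controller keeps a guess of the regime and works in rounds. Each round runs a schedule and then tests the guess. By the \emph{cost} of a set of times we mean the integral of $\Gamma\Delta$ over it. Quadratic variations are computed as limits along dyadic partitions, so they are Borel functions of the observed path. Fix $\eta\in(0,1)$ and let $H\ge2$.

\smallskip\emph{Step 1: the test.} By uniform continuity, (A3) remains true with $U$ replaced by a finite subset $U_1$. A \emph{sweep} plays each $v\in U_1$ for time $\eps^2$. The test performs sweeps, and after each one computes
\[
\Lambda_k=\exp\Big(\eps^{-2}\int h_k\cdot\dd O-\tfrac12\eps^{-2}\int|h_k|^2\dd t\Big),\qquad k=1,\dots,D,
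\]
with integrals taken from the start of the test. We set $\Lambda_k=0$ instead if, on one of the pieces played so far, the quadratic variation of $X$ differs from $\int a_k\,\dd t$.

The test of the guess $i$ returns $i$ as soon as $\Lambda_i>0$ and $\Lambda_k\le H^{-2}\Lambda_i$ for all $k\ne i$. If this has not happened after $n_\eps=\lceil\eps^{-1/2}\rceil$ sweeps, it returns an index that maximizes $\Lambda_k$.

Work under $P^k$ and let $l\ne k$. The ratio $\Lambda_l/\Lambda_k$ is a nonnegative supermartingale. During one sweep the controls are fixed, so $X$ is conditionally independent of the increments of $B$. Given $X$, the sweep multiplies $\sqrt{\Lambda_l/\Lambda_k}$ either by $0$ or by a factor of mean
\[
\exp\Big(-\frac1{8\eps^2}\int|h_l-h_k|^2\dd t\Big).
\]
With probability $1-o(1)$, $X$ moves by $o(1)$ during the sweep. By (A3), for small $\eps$ the mean factor is therefore at most some $\qq<1$ that depends only on the model.

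If $k=i$, the test is still running after $n$ sweeps with probability at most $DH\qq^n$. So the number of sweeps has $L^2$ norm at most $K(1+\log H)$. If $k\ne i$, the maximal inequality and Markov's inequality show that the test fails to return $k$ with probability at most $H^{-2}+D\qq^{n_\eps}$.

Under $P$, the test lasts $O(\eps^{3/2})$, and it contains a switch with probability $O(\eps^{3/2})$. Suppose that it starts at $\tau$ and ends at $\tau'$. By \eqref{Gam} and H\"older's inequality,
\begin{equation}\label{test}
\E\big[\Gamma(\tau')\one_{\{\text{output}\,\ne\,\alpha(\tau')\}}\mid\F_\tau\big]\le\Gamma(\tau)\times\begin{cases}O(\eps^{5/4}),&i=\alpha(\tau),\\ H^{-2}+o(1),&i\ne\alpha(\tau).\end{cases}
\end{equation}
If $i=\alpha(\tau)$, the part of the test before the first switch has conditional mean cost at most $\eps^2\Gamma(\tau)K_0(1+\log H)$, where $K_0$ depends only on the model. We now fix $H$ so large that
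\[
K_0(1+\log H)\le\tfrac12\sqrt H,\qquad\eta H\ge\sqrt H+1.
\]

\emph{Step 2: the control.} For each centre $(p,i)$, take the schedule of Lemma~\ref{sched} with $G^0=G_i^0(p)$. If $I=\emptyset$, take instead equal waits $\ell_k\le\eta$ of total length $H$ and no probes. Then \eqref{sch} still holds. Take disjoint cells that leave out $\mu$-measure at most $\eta/H$. We require $C_i\ge C_i(p)-\eta$ on $\B$. A further bound on the radius, depending only on $(p,i,H,\eta)$, is imposed in Step 4.

To \emph{wait} with guess $i$ means to play $\bar u_i(t',X(t'))$. The time $t'$ is refreshed at the start of the wait and then every $\delta_\eps$ units of time. The functions $\Delta_i$ are bounded and continuous, and $X$ has bounded characteristics. So we can choose $\delta_\eps$ such that all waiting done while the guess is correct has total mean cost at most $\eps^2$. We omit this cost from now on.

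The first guess is $i_0$. Let round $n$ start at $T_n$ with guess $i$. If $(p_n,i)$ is in no cell, wait for time $\eps H$. If it is in the cell with centre $(p,i)$, run the schedule of that centre. Its step $k$ is carried out as follows.
\begin{enumerate}
\item Let $v_k$ correspond to $\xi^k$ in \eqref{G}. Play $v_k$ for time $d_k=\eps^2s_k/\Delta_i(p,v_k)$. Over this interval, record $\zeta_k=(\eps\sqrt{d_k})^{-1}\int(\dd O-h_i\,\dd t)$.
\item Wait for time $\eps\ell_k$.
\item For each $j$ with $a_j(p,\cdot)\not\equiv a_i(p,\cdot)$, play a \emph{spike} of length $\eps^3$, using some $v$ with $a_j(p,v)\ne a_i(p,v)$.
\end{enumerate}
The schedule is abandoned at the end of a step if one of three \emph{alarms} occurred in it:
\begin{itemize}
\item $X$ jumped;
\item the quadratic variation of $X$ over a spike differed from $\int a_i\,\dd t$;
\item $|\int(\dd O-h_i\,\dd t)|>\eps^{5/4}$, the integral being taken over the wait.
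\end{itemize}
Every round ends with the test, whose output is the next guess. Everything stops at $T$.

For fixed $\eps$, all decision times lie in a finite deterministic set. So this control $u^\eps$ is admissible. Each complete round contains a wait, and hence there are $O(1/\eps)$ rounds. For small $\eps$, each round lasts at most $\eps(H+2)$.

\smallskip\emph{Step 3: rough estimates.} Let $x_\eps$ be the mean of the sum of $\Gamma(T_n)$ over the rounds that start with a wrong guess. Suppose that the guess is wrong when a test starts. Then it was wrong at the start of that round, or a switch occurred in between. Let $N_T$ be the total number of switches. By \eqref{Gam} and \eqref{test},
\[
x_\eps\le\big(H^{-2}+o(1)\big)\big((1+o(1))x_\eps+\E[N_T\sup\Gamma]\big)+O(\eps^{1/4}).
\]
Thus $x_\eps\le KH^{-2}$ for small $\eps$. These rounds have total mean cost at most $K\eps/H\le K\eta\eps$.

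Now let a round start with the correct guess. By \eqref{Gam} and the Cauchy--Schwarz inequality,
\[
\E\Big[\one_{\{\tau_n\le T_{n+1}\}}\sup_{[T_n,T_{n+1}]}\Gamma\,\Big|\,\F_{T_n}\Big]\le K\eps H\,\Gamma(T_n).
\]
Its conditional mean cost is therefore $O(\eps^2)\Gamma(T_n)$. Outside the cells it is at most $K\eps^2H^2\Gamma(T_n)$. Consequently $J^\eps(u^\eps)-\V^0=O(\eps)$, and Lemma~\ref{conv} applies.

A complete round outside the cells lasts at least $\eps H$. By Lemma~\ref{conv}(a), the rounds that start with a correct guess outside the cells cost at most $K\eta\eps+o(\eps)$ in total.

\smallskip\emph{Step 4: a round in a cell with a correct guess.} After $\tau_n$ we replace $\Gamma$ by $\pi_n\Gamma(T_n)$. By Lemma~\ref{conv}(b), the mean error over all rounds is $o(\eps)$. Condition on $\F_{T_n}$. We write $\omega$ for any error, uniform in the past, whose upper limit as $\eps\to0$ tends to zero with the radius of the cell. Paths that leave $2\B$ by continuous motion contribute only such errors.

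Under $P^i$ the $\zeta_k$ are independent standard normal vectors. An alarm has probability $o(1)$, because the noise over a wait is of order $\eps^{3/2}$. Hence
\begin{equation}\label{dur}
\E[T_{n+1}-T_n\mid\F_{T_n}]\ge\eps\Big(\E_0\sum_{k\le N}\ell_k-o(1)\Big).
\end{equation}
By \eqref{Gam} and Step 1, the mean cost before $\tau_n$ is at most
\[
\eps^2\Gamma(T_n)\Big(\E_0\sum_{k\le N}s_k+\tfrac12\sqrt H+\omega\Big).
\]

We turn to the cost after $\tau_n$. Probes, spikes and the test have total length $O(\eps^{3/2})$. So a switch during one of them contributes $o(\eps^2)\Gamma(T_n)$. The same is true of their cost after a switch, and of rounds with two switches.

It remains to consider a single switch, to some $j$, during wait $k$. Given the frozen path, this has probability at most $\lambda_{ij}\eps\ell_k$. The rest of step $k$ and all of step $k+1$ contribute at most $K\eta\eps$ to $\int\Delta\,\dd t$. If the radius is small, there are the following cases.
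\begin{itemize}
\item $X$ jumps, which is certain if $\gamma_{ij}(p,\bar v)\ne0$. Then step $k$ is the last one. In the other cases we assume that $X$ does not jump.
\item $a_j(p,\cdot)\not\equiv a_i(p,\cdot)$. Then a spike in step $k$ raises an alarm.
\item $h_j(p,\bar v)\ne h_i(p,\bar v)$. Then the integral in the third alarm is of exact order $\eps$ in step $k+1$. With probability $1-o(1)$ there is no later step.
\item $\Delta_j(p,\bar v)=0$. Then the later waits contribute $\eps\omega$.
\item None of these holds, so $j\in I$. During a later probe $l$ the control is fixed. Given $X$, the vector $\zeta_l$ is Gaussian with identity covariance and mean $\sqrt{s_l}\,\xi_j^l+\omega$. The number of steps is bounded, so the later outcomes follow $P_j$ up to a total variation error $\omega$. Alarms only shorten the schedule. Hence the later waits contribute at most $\eps(\Delta_j(p,\bar v)F_{jk}+\omega)$ on average.
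\end{itemize}
Since $\pi_n=\hat\lambda_{ij}(p)/\lambda_{ij}+\omega$, the mean cost of the round is at most
\[
\eps^2\Gamma(T_n)\bigg\{\E_0\sum_{k\le N}\Big(s_k+\ell_k\sum_{j\in I}w_jF_{jk}+K\eta\ell_k\Big)+\tfrac12\sqrt H+\omega\bigg\}.
\]
We choose the radius so that $\omega\le\frac14\sqrt H$ for small $\eps$. By \eqref{sch} and \eqref{dur}, the last display is then at most
\[
\eps\,\Gamma(T_n)\big(C_i(p)+K\eta\big)\,\E[T_{n+1}-T_n\mid\F_{T_n}].
\]
Sum over $n$, apply Lemma~\ref{conv}(a), and add the terms from Step 3. We obtain
\[
\limsup_{\eps\to0}\frac{J^\eps(u^\eps)-\V^0}\eps\le\int C\,\dd\mu+K\eta.
\]
Since $K$ does not depend on $\eta$ or $H$, the lemma follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \emph{(A1)--(A5)}. Then
\[
\lim_{\eps\to0}\frac{\V^\eps-\V^0}\eps=\hat\E\int_0^T\exp\Big(\int_0^t\bar f_y\,\dd s\Big)\,C_{\alpha(t)}(t,X(t))\,\dd t,
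\]
where $C_i(p)$ is the value \eqref{C} of the probing problem with data $(w_{ij}(p))_{j\in I_i(p)}$ and $G_i(p)$. The limit is positive if and only if $\mu\{(p,i):I_i(p)\ne\emptyset\}>0$.

Suppose that at $(p,i)$, for each $v\in U$, there is at most one $j\in I_i(p)$ with $h_j(p,v)\ne h_i(p,v)$. This always holds if $D=2$. Then
\begin{equation}\label{explicit}
C_i(p)=\sum_{j\in I_i(p)}\bigg(8\,\hat\lambda_{ij}(p)\,\Delta_j(p,\bar u_i(p))\,\inf_v\frac{\Delta_i(p,v)}{|h_j(p,v)-h_i(p,v)|^2}\bigg)^{1/2},
\end{equation}
where the infimum is over those $v$ for which the denominator is positive.
\end{theorem}

\begin{proof}
The limit follows from Lemmas~\ref{lower} and~\ref{upper} and from \eqref{mu}. The other statements follow from Theorem~\ref{bounds} and \eqref{G}.
\end{proof}

In the next two examples we take $X=W$ and $g=0$, and no coefficient depends on $(t,x)$. The HJB system is then a Lipschitz ordinary differential equation, and (A1)--(A5) are immediate.

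\begin{example}
Let $D=2$, $U=[-1,1]$ and $h_i(v)=\beta_iv$ with $\beta_1\ne\beta_2$. Take
\[
f_1=v^2+\lambda_{12}\phi(\kappa_2),\qquad f_2=(v-1)^2+\lambda_{21}\phi(\kappa_1),
\]
where $\phi'$ is bounded and uniformly continuous and $\inf\phi'>-1$. In regime 1 the optimal action $v=0$ turns the signal off. Formula \eqref{explicit} gives
\[
\V^\eps-\V^0=\frac{2\sqrt2\,\eps}{|\beta_2-\beta_1|}\int_0^T\sqrt{\hat\lambda_{12}(t)}\;\hat P(\alpha(t)=1)\,\dd t+o(\eps).
\]
Under $\hat P$ the chain has the rates $\hat\lambda_{ij}(t)=\lambda_{ij}\big(1+\phi'(V_j(t)-V_i(t))\big)$. Thus the attitude to switching risk enters the price of probing through the square root of a distorted rate.
\end{example}

\begin{example}
Consider a bandit with $n$ independent arms. The mean reward of arm $k$ is a two-state Markov chain with values $\underline m_k<\overline m_k$ and upward rate $\lambda_k$. Assume that all $2n$ values are distinct. Let $h=-f$ be the current mean of the arm being played, and let $m^*(t)$ be the largest current mean.

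The concealed harmful switches are those in which an arm other than the best one rises above $m^*$. Playing an arm gives information only about that arm. So \eqref{explicit} applies, and
\[
\lim_{\eps\to0}\frac{\V^\eps-\V^0}{\eps}=\E\int_0^T\sum_{k=1}^n\frac{\sqrt{8\lambda_k\,(\overline m_k-m^*(t))^+\,(m^*(t)-\underline m_k)}}{\overline m_k-\underline m_k}\,\dd t=:c_*.
\]
Take $T=1$ and rescale time by $\mathcal T=\eps^{-2}$. We obtain a continuous-time bandit with unit noise, horizon $\mathcal T$, known initial means, and switching rates divided by $\mathcal T$. Its minimal Bayes regret against the currently best arm is $(c_*+o(1))\sqrt{\mathcal T}$.
\end{example}

\section{Concluding remarks}\label{s5}

Under (A1)--(A5), the problem with a hidden regime splits, to first order in the noise, into two problems. The fully observed problem supplies the weights and the prices of the probes. The ergodic problem \eqref{C} decides how to probe. Switches that can be seen through a jump, through the volatility under some action, or through the signal under the optimal action cost nothing at this order. The following questions are not settled here.
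\begin{itemize}
\item For general shared probes we have the characterization \eqref{C} and the bounds \eqref{two}, but no closed form. Example~\ref{logn} shows that the lower bound in \eqref{two} cannot be the general answer.
\item We use a classical solution of the HJB system and an almost everywhere unique optimal action. If ties occur on a set of positive measure, the choice among optimal actions should lead to a further control problem.
\item If the state is sampled at discrete times, spikes in the volatility are no longer free. We expect a similar formula, with a probing problem driven by non-Gaussian likelihood ratios.
\end{itemize}

\appendix
\section{The Proof of Lemma \ref{conv}}\label{app}

We use Krylov's estimate \cite[Chapter 2]{Kry}. It states that an It\^o process $X$ in $\R^L$ with bounded drift and a bounded, uniformly elliptic diffusion matrix satisfies
\begin{equation}\label{kry}
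\E\int_0^T|F(t,X(t))|\,\dd t\le K\|F\|_{L^{L+1}}.
\end{equation}
Apply this conditionally between consecutive switches and sum. Then \eqref{kry} extends to switching processes with bounded rates. In particular it holds for \eqref{X} under every control, and under $\hat P$. Hence $\mu$ is absolutely continuous.

\smallskip\emph{The coefficients of $\Gamma$.} By \eqref{loss}, the boundedness of $\Delta$ and the moment bound on $\Gamma^{-1}$, we have $\E\int_0^T\Delta^2\dd t\to0$. The standard a priori estimate for \eqref{lin} gives
\[
\E\int_0^T\Big(|\tilde Y|^2+|\tilde Z|^2+\sum_j\lambda_{\alpha j}|\tilde\kappa_j|^2\Big)\dd t\to0.
\]
By \eqref{kry} and the moment bounds on $X$, the mean time spent outside a large compact subset of $\mathcal O$ is uniformly small. On such a subset, $\Delta_i(q,v)$ is bounded away from zero whenever $v$ is bounded away from $\bar u_i(q)$. So the distance between $u^\eps(t)$ and $\bar u_{\alpha(t)}(t,X(t))$ tends to zero in $\dd t\times\dd P$-measure.

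By (A1), $f_i$ does not depend on $\kappa_j$ when $\lambda_{ij}=0$. It follows that
\begin{equation}\label{coef}
(\check f_y,\check f_z,\check f_\kappa)-(\bar f_y,\bar f_z,\bar f_\kappa)\to0\quad\text{in }\dd t\times\dd P\text{-measure}.
\end{equation}

\emph{Proof of (a).} Let $Q^\eps$ have density $\Gamma(T)\exp(-\int_0^T\check f_y\,\dd t)$. These densities are bounded in $L^2$, so the convergences above also hold under $Q^\eps$. Under $Q^\eps$, the drift of $X$ between switches is $\tilde b+\sigma\check f_z$, and the switching rates are $\lambda_{\alpha j}+\check f_{\kappa_j}$. These characteristics are bounded. Hence the laws of $(X,\alpha)$ are tight and satisfy \eqref{kry} uniformly.

Every limit law also satisfies \eqref{kry}, and so spends no time outside $\mathcal O$. The coefficients of $\mathcal A$ are bounded, and they are continuous on $\mathcal O$. For smooth compactly supported $\psi$, the process $\psi_\alpha(X)-\int\mathcal A\psi\,\dd t$ is a $Q^\eps$-martingale up to an error that tends to zero in $L^1$. Therefore every limit law solves the martingale problem in (A5), and the laws converge to $\hat P$.

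For $t\in[T_n,T_{n+1})$ put $[t]=T_n$. The mean in (a) equals
\[
\int_0^T\E\big[\Gamma([t])\,F_{\alpha([t])}([t],X([t]))\big]\dd t.
\]
By \eqref{Gam}, we may replace $\Gamma([t])$ by $\Gamma(t)$. This amounts to taking the mean under $Q^\eps$ with the weight $\exp(\int_0^t\check f_y\,\dd s)$. By \eqref{coef}, we may then replace $\check f_y$ by $\bar f_y$.

For fixed $t$, the difference between $([t],X([t]),\alpha([t]))$ and $(t,X(t),\alpha(t))$ tends to zero in probability. For almost every $t$, the latter is $\hat P$-almost surely a continuity point of $F$. The continuous mapping theorem and dominated convergence give (a).

\smallskip\emph{Proof of (b).} The sum is at most $KN_T\sup\Gamma$, where $N_T$ is the number of switches. This bound is uniformly bounded in $L^2$, so it suffices to prove convergence in probability.

With probability $1-o(1)$, no interval $[T_n,T_{n+1}]$ contains two switches. The continuous part of $\log\Gamma$ has bounded It\^o coefficients. So its largest oscillation over intervals of length $O(\eps)$ tends to zero in probability.

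At a switch $\tau$ from $i$ to $j$, the process $\Gamma$ is multiplied by $1+\check f_{\kappa_j}(\tau)/\lambda_{ij}$. The corresponding value of $\pi_n$ is $1+\bar f_{\kappa_j}(\tau-)/\lambda_{ij}$. By the compensation formula, the absolute differences, summed over all switches, have mean at most
\[
\E\int_0^T\sum_j|\check f_{\kappa_j}-\bar f_{\kappa_j}|\,\dd t.
\]
This tends to zero by \eqref{coef}, which proves (b).\hfill$\Box$

\end{document}
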